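# Consensus for Closed Quantum Networks: From Gossip Iterations to Continuous Swapping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum gossip symmetrizes a network by means of dissipation. We prove that a large closed network of qubits achieves the same goal locally, under a time-independent Hamiltonian made of swaps with i.i.d. all-to-all couplings. This covers the spin-1/2 Sachdev–Ye model and the Heisenberg model on a dense random graph. Every initial state is allowed, entangled or not, provided it is chosen independently of the couplings. With high probability, at most instants of a time window whose length is bounded independently of the network size, most few-qubit marginals are close to those of the symmetrized initial state. For i.i.d. product inputs and centered couplings, the same holds on every regular graph of large degree. The main step is a non-perturbative proof that local observables grow without bound, in time average and in the large-degree limit, unless the network is fully polarized. The argument gives no explicit rate.

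## I. Introduction

Consensus algorithms let the nodes of a network agree on a global average through pairwise interactions. Mazzarella, Sarlette and Ticozzi [1] carried this task over to quantum networks. They identified consensus with permutation symmetry, and proved that randomized swaps drive every state to its symmetrization. They also asked whether a Hamiltonian form of "continuous swapping" could lead to consensus, and so connect the subject with many-body dynamics. The continuous-time protocols of [2], [3] and the later protocols of [4], [5] all rely on open-system evolutions.

Without a bath the problem is quite different. A weighted sum of swaps is a Heisenberg Hamiltonian, its evolution contracts no distance between states, and the only environment of a qubit is the rest of the network. Consensus becomes a question about the thermalization of an isolated, strongly interacting system that starts far from equilibrium.

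For random all-to-all couplings this system is the quantum spin glass of Bray and Moore [6] and Sachdev and Ye [7]. Gräßer et al. [8] derived a self-consistent description of its infinite-temperature dynamics by physical arguments and solved it numerically. Thermalization of related fermionic models has been computed in the limit of large interaction order [9]. Rigorous results are available for free fermions [10], and for typical states of translation-invariant systems with nondegenerate spectral gaps [11], [12]. These concern long-time averages and give no size-independent time scale. Recent criteria [13], [14] reduce thermalization to properties of operator evolution, which then have to be established for the model at hand.

In this paper we answer the question of [1] for qubits with i.i.d. couplings that have an exponential moment.

- On the complete graph, every initial state that does not depend on the couplings becomes locally close to the limit of quantum gossip, at most instants of a window of size-independent length (Theorem 2).
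- The same holds with equal couplings on almost every graph (Corollary 1).
- For i.i.d. product inputs and centered couplings, it holds on every regular graph of large degree, whatever its size (Theorem 3).

These statements concern the actual state at a given time under a given Hamiltonian, which requires more than the decay of equilibrium correlations. We use no ancillas, no weak-coupling limit and no spectral hypothesis. To our knowledge, thermalization from arbitrary initial states had not been proved for these models.

Section II defines local consensus. Section III describes observables on large networks by labeled trees, giving a Hilbert-space form of the mean-field picture of [6], [8]. Section IV is the core of the paper: it proves that the size of a local observable, in the sense of [15], diverges. Section V deduces convergence to consensus, and Section VI lists open questions. The finite-size estimates are collected in the Appendix.

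## II. Consensus in Closed Networks

### A. Gossip and Continuous Swapping

Consider $m$ qubits on the nodes of a $D$-regular graph $G$. Let $U_\pi$ be the unitary associated with a permutation $\pi$, and let $U_{ij}$ be the swap of qubits $i,j$. In terms of the Pauli matrices, a swap is $U=\frac12(I+\sum_{a=1}^3\sigma_a\otimes\sigma_a)$. On a connected graph, quantum gossip [1] sends a state $\rho$ to
$$\rho_*=\frac1{m!}\sum_\pi U_\pi\rho U_\pi^\dagger .$$
*Continuous swapping* is the evolution $\rho(t)=e^{-iHt}\rho e^{iHt}$, where
$$H=\frac1{\sqrt D}\sum_{\{i,j\}\in G}(g_{ij}+\lambda)\,U_{ij},\qquad \lambda\in\mathbb R. \tag{1}$$
The $g_{ij}$ are i.i.d. real variables, drawn once and independently of $\rho$. Their law is fixed throughout. It has mean $0$, variance $1$, and $\mathbb E e^{a|g|}<\infty$ for some $a>0$. The normalization is the usual one, in which the random field acting on a qubit is of order one.

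**Proposition 1.** *For every $t$, the symmetrization of $\rho(t)$ is $\rho_*$, and $\|\rho(t)-\rho_*\|_1=\|\rho-\rho_*\|_1$.*

*Proof.* $H$ commutes with every permutation-invariant operator, including $\rho_*$. ∎

### B. Local Consensus

Continuous swapping thus preserves all the averages that gossip preserves, but it cannot bring the global state closer to $\rho_*$. The appropriate goal is local.

**Definition 1.** For an ordered tuple $J$ of $k$ distinct nodes, let $\rho_J$ be the reduced state on $J$. The *$k$-local disagreement* is
$$d_k(t)=\operatorname{avg}_{|J|=k}\ \|\rho(t)_J-(\rho_*)_J\|_1 .$$

The condition $d_1=0$ is the reduced state consensus of [1], with each node holding the average of the initial reduced states. The condition $d_m=0$ is symmetric state consensus.

**Definition 2.** A bounded function $F\geq0$ is *null* if $\frac1T\int_0^TF(t)\,dt\to0$ as $T\to\infty$.

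## III. Evolution of Observables on Large Networks

### A. Labeled Trees

Fix a qubit state $\mu$, and write $\mu(X)=\operatorname{Tr}(\mu X)$. By a *tree* we mean a finite rooted tree with a $2\times2$ matrix at each vertex, regarded as linear in each label. For trees $x,y$ with labels $X_v,Y_v$, set
$$\langle x,y\rangle=\sum_{\phi}\prod_v\mu(X_v^\dagger Y_{\phi(v)}), \tag{2}$$
where $\phi$ runs over the root-preserving isomorphisms. Let $\mathcal H$ be the Hilbert space obtained by dividing out vectors of norm zero and completing.

We identify a matrix with the one-vertex tree that it labels. These trees form a subspace $\mathfrak h$, and $\Omega\in\mathfrak h$ is the one labeled by $I$. Splitting a tree into its root and its *branches*, the subtrees hanging from the root, gives
$$\mathcal H=\mathfrak h\otimes\mathcal F(\mathcal H). \tag{3}$$
Here $\mathcal F$ is the bosonic Fock space, and the creation operator $a^\dagger(y)$ attaches the branch $y$.

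Call $X$ *centered* if $\mu(X)=0$. Each label is the orthogonal sum of a multiple of $I$ and a centered matrix. The *size* $S$ is the operator that counts centered labels.

The generator of the dynamics is $L=L^++L^-$, defined as follows.

- $L^+$ sums, over all vertices $v$, the tree obtained by attaching a leaf to $v$ and labeling the pair by $[U,X_v\otimes I]$.
- $L^-$ sums, over all non-root leaves $\ell$ with parent $v$, the tree obtained by deleting $\ell$ and labeling $v$ by $(\mathrm{id}\otimes\mu)[U,X_v\otimes X_\ell]$.

Squares of expectation values will involve two copies of the network. Let $\tau=\mathbb E[\varrho\otimes\varrho']$ be a separable two-qubit state, where the random states $\varrho,\varrho'$ have means $\mu,\mu'$. Replacing $\mu(X^\dagger Y)$ in (2) by $\tau(X\otimes Y)$ defines a bilinear form $B_\tau$ between the tree spaces of $\mu$ and $\mu'$. Replacing it by $\mathbb E[\overline{\varrho(X)}\varrho(Y)]$ defines a positive quadratic form $\Delta$.

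For a fixed shape, (2) is a multiple of a tensor-product form, evaluated on tensors averaged over automorphisms. Inequalities between positive forms on matrices therefore carry over to trees. Since $|\varrho(X)|^2\le\varrho(X^\dagger X)$, we obtain
$$\Delta(x)\le\|x\|^2,\qquad |B_\tau(x,y)|^2\le\Delta(x)\|y\|^2. \tag{4}$$

**Lemma 1.** *$L$ is essentially self-adjoint on the span of the trees. Write $x_t=e^{itL}x$. Let $\lambda=0$, let $O=\bigotimes_{\ell\le k}A_\ell$ and $O'=\bigotimes_{\ell\le k}A'_\ell$ act on a tuple $J$, and put $O(t)=e^{iHt}Oe^{-iHt}$. For each $t$ and each separable $\tau$,*
$$\mathbb E\,\tau^{\otimes m}\big(O(t)\otimes O'(t)\big)\longrightarrow\prod_{\ell\le k}B_\tau(A_{\ell,t},A'_{\ell,t})$$
*as $D\to\infty$, uniformly in $G$ and $J$.*

The proof is in Appendix A.

### B. One Qubit in a Self-Consistent Field

Assume now that $\mu=\operatorname{diag}(p,q)$ with $p\ge q>0$, and put
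$$c=p-q,\qquad s=|0\rangle\langle1|,\qquad u=\sigma_3-cI .$$
The labels $I,u,s,s^\dagger$ are orthogonal. Give them *charges* $0,0,-1,+1$. Then $L$ conserves the total charge of a tree.

Let $y^\dagger$ be $y$ with all its labels replaced by their adjoints. This operation commutes with $e^{itL}$, and in charge $j$ it satisfies
$$\langle y^\dagger,x^\dagger\rangle=(q/p)^j\langle x,y\rangle. \tag{5}$$
On the space (3), define the fields $\Phi(y)=a^\dagger(y)+a(y^\dagger)$ and
$$V(t)=\tfrac12\sum_a\sigma_a\otimes\Phi(\sigma_{a,t}),\qquad i\dot W(t)=V(t)W(t),\quad W(0)=I.$$
For a matrix $A$ acting on the root, put $A(t)=W(t)^\dagger AW(t)$.

**Lemma 2.** *We have $e^{itL}=\mathcal W(t)\,\Gamma(e^{itL})$, where $\Gamma(e^{itL})$ evolves each branch separately and $\mathcal W(t)\,Y\Omega=W(t)^\dagger YW(t)\Omega$. In particular, $A_t=A(t)\Omega$.*

*Proof.* The terms of $L$ that act inside a branch generate $\Gamma(e^{itL})$. The tree with root label $X$ and branches $y_1,\dots,y_r$ is $Y\Omega$, where $Y$ is $X$ times the Wick product of the $\Phi(y_i)$. By Wick's rule, the remaining terms of $L$ send it to $[V(0),Y]\Omega$. Now iterate Duhamel's formula. On a vector with finitely many branches, the term of order $n$ and the remainder are $O((C|t|)^n/\sqrt{n!})$. The series therefore converges for all $t$, and it is the Dyson series of $\mathcal W(t)$. ∎

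The same estimate allows us to multiply these series by fields and to differentiate them term by term. Note that the vectors $\sigma_{a,t}$ have two roles: they describe the motion of the qubit, and they are the modes of the field that drives it.

## IV. Growth of Local Observables

**Theorem 1.** *Suppose that $\mu$ is not pure. For every centered $A$ and every $n$, the function $\|\mathbf 1_{S\le n}A_t\|^2$ is null.*

The field is classical when $c=0$ and quantum when $c>0$. We treat the two cases separately.

### A. Unpolarized Networks

*Proof of Theorem 1 for $c=0$.* The trees with only traceless labels span an invariant subspace, on which $\mathbf 1_{S\le n}$ has finite rank. By Wiener's theorem [16], $|\langle y,e^{itL}x\rangle|^2$ is null whenever $x$ is orthogonal to all eigenvectors of $L$. So it suffices to show that each eigenvector $\Psi$ is orthogonal to $\sigma_1,\sigma_2,\sigma_3$.

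Let $\mathcal C$ be the closed span of all the $\sigma_{a,r}$. Let $K_t\geq0$ be the integral of $\sum_a|\sigma_{a,r}\rangle\langle\sigma_{a,r}|$ over the interval between $0$ and $t$. Let $D_a=\frac12[\sigma_a,\cdot\,]$ act on the root; it is self-adjoint.

By (5) all the fields commute, so $\dot{\mathcal W}=i\mathcal W\sum_aD_a\Phi(\sigma_{a,t})$. Moreover,
$$\mathcal W(r)D_a\mathcal W(r)^{-1}\sigma_b=\tfrac12[\sigma_a(r),\sigma_b]\Omega=-D_b\sigma_{a,r}.$$
Differentiating $\mathcal Wa^\dagger(v)\mathcal W^{-1}\sigma_b$ and integrating gives, for $\pm t>0$,
$$e^{itL}a^\dagger(e^{-itL}v)e^{-itL}\sigma_b=a^\dagger(v)\sigma_b\mp iD_bK_tv. \tag{6}$$

By monotonicity, $(1+K_t)^{-1}$ has strong limits $0\le R_\pm\le1$ as $t\to\pm\infty$. Fix $z\in\mathcal C$ and take $v=(1+K_t)^{-1}z$. Then the right side of (6) is bounded in $t$.

Since $\langle v,K_tv\rangle\le\|z\|^2$, each function $r\mapsto\langle\sigma_{a,r},R_\pm z\rangle$ is square integrable on the corresponding half-line. It is uniformly continuous, so it tends to zero there. Hence $e^{-itL}v\to0$ weakly. It follows that the bounded vectors $a^\dagger(e^{-itL}v)e^{-itL}\sigma_b$ tend weakly to zero, as one checks against any fixed tree.

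Let $\gamma$ be the projection of $D_b\Psi$ onto $\mathcal C$, and define $\psi\in\mathcal C$ by $\langle\psi,v\rangle=i\langle\Psi,a^\dagger(v)\sigma_b\rangle$ for $v\in\mathcal C$. Pair (6) with $\Psi$ and let $t\to\pm\infty$. We obtain
$$R_\pm\psi\pm(1-R_\pm)\gamma=0.$$
Thus $\gamma=R_\pm x_\pm$ with $x_\pm=\gamma\mp\psi$, and
$$\mp\langle\gamma,\psi\rangle=\langle x_\pm,R_\pm(1-R_\pm)x_\pm\rangle\ge0 .$$
This holds for both signs, so both sides vanish and $R_+\gamma=\gamma$. Since $R_+\le(1+K_1)^{-1}$, we get $K_1\gamma=0$. Hence $\langle\Psi,D_b\sigma_a\rangle=\langle\gamma,\sigma_a\rangle=0$. The matrices $D_b\sigma_a$ span the traceless matrices, which proves the claim. ∎

### B. Polarized Networks

Let $0<c<1$. Trees of bounded size can now contain arbitrarily many identity labels, so a continuous spectrum is no longer enough. We must exclude an excitation that travels forever without multiplying. Constants $C$ may depend on $\mu$.

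Let $\mathcal K\subset\mathcal H$ be the subspace of charge $+1$. Define
$$f_t=p^{-1/2}e^{itL}s^\dagger\in\mathcal K,\qquad b^\dagger(v)=\sqrt{p/c}\;\Phi(v)\quad(v\in\mathcal K).$$
The $f_t$ are unit vectors. By (5), $[b(v),b^\dagger(w)]=\langle v,w\rangle$, and in the vector $\Omega$ all modes are thermal with occupation $\nu=q/c$. This is the Araki–Woods representation [17].

Again by (5), the fields of charge zero commute with all the fields. We regard their Fock factor as the $L^2$ space of a classical Gaussian family, which includes $\zeta(t)=\Phi(\sigma_{3,t})$. Thus
$$V(t)=\sqrt c\,\big[s^\dagger b(f_t)+s\,b^\dagger(f_t)\big]+\tfrac12\zeta(t)\sigma_3 .$$

Let $\omega_\zeta$ denote expectation in the product of $\mu$ and the thermal state, for a fixed path $\zeta$. With finitely many modes, its density is proportional to $(q/p)^N$, where $N=s^\dagger s+\sum_j b_j^\dagger b_j$ commutes with $V(t)$. Therefore
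$$\omega_\zeta(W^\dagger YW)=\omega_\zeta(Y),\qquad \omega_\zeta(YX)=\tfrac qp\,\omega_\zeta(XY) \tag{7}$$
whenever $X$ lowers $N$ by one.

Identities and bounds that do not depend on the number of modes extend to $\mathcal K$. Indeed, replace $f_t$ by $Ef_t$, where $E$ is a finite-rank projection tending strongly to $1$. By the estimate in Lemma 2, the Dyson series and their products with fields converge. We use this approximation below at each fixed $T$.

Fix $T>1$. The outgoing field $b_T(v)=W(T)^\dagger b(v)W(T)$ obeys the input–output relation (compare [18])
$$b_T(v)=b(v)-i\sqrt c\,X_v,\qquad X_v=\int_0^T\langle v,f_t\rangle\,s(t)\,dt. \tag{8}$$
Put
$$K=K_T=\int_0^T|f_t\rangle\langle f_t|\,dt,\qquad \xi(v)=\sqrt{c/p}\;b^\dagger(v)\Omega,\qquad \xi_T(v)=\sqrt{c/p}\;b_T^\dagger(v)\Omega .$$
By (7), both $\xi$ and $\xi_T$ are isometries for each $\zeta$. Lemma 2 gives $X_v^\dagger\Omega=\sqrt p\,Kv$. Consequently,
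$$\xi_T(v)-\xi(v)=icKv,\qquad \|K\|\le2/c. \tag{9}$$

We can approximately recover $s(t)$ from the two fields. For $\eta>0$, let $v_t=(K+\eta)^{-1}f_t$. Then $\|v_t\|\le1/\eta$, and
$$\int_0^T|v_t\rangle\langle v_t|\,dt=K(K+\eta)^{-2}. \tag{10}$$
For $t\le T-1$ we have $K\ge e^{itL}K_1e^{-itL}$, so
$$\|Kv_t-f_t\|^2\le\langle f_t,\eta(K+\eta)^{-1}f_t\rangle\le\langle f_0,\eta(K_1+\eta)^{-1}f_0\rangle=:\epsilon(\eta)^2. \tag{11}$$
Since $f_0\perp\ker K_1$, we have $\epsilon(\eta)\to0$ as $\eta\to0$.

The first lemma says that modes which seldom couple to the qubit cannot influence it on their own. For a projection $P$ on $\mathcal K$, let $\Pi_{P,n}$ project onto the vectors with at most $n$ charged branches, all lying in $P\mathcal K\oplus(P\mathcal K)^\dagger$. The root and the neutral branches are unrestricted.

**Lemma 3.** *If $\|Pf_t\|^2$ is null, then $\|\Pi_{P,n}A_t\|^2$ is null for every $n$ and every centered $A$.*

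*Proof.* The argument is an entropy balance, in the spirit of the passivity of thermal states [19].

*Step 1: a random initial state.* We write $\omega_\zeta$ as the average of a random product state $\varphi$, chosen as follows.

- The root is in one of four linearly independent, invertible states whose average is $\mu$.
- The modes in $P\mathcal K$ are thermal with occupation $\nu/2$, and are displaced by a complex Gaussian amplitude $\alpha$ of variance $\nu/2$ per mode.
- The other modes are thermal with occupation $\nu$.

In this proof $\mathbb E$ averages over the root state, $\alpha$ and $\zeta$.

The map $Y\Omega\mapsto\varphi(Y)$ is a contraction into $L^2$, and it is a tensor product of three maps. The first is injective on $\mathfrak h$. The second is the identity on the neutral factor. The third sends Wick monomials in $b^\dagger,b$ to the same Wick monomials in $\bar\alpha,\alpha$. It annihilates branches orthogonal to $P\mathcal K\oplus(P\mathcal K)^\dagger$, and it multiplies the squared norm by $q/(2p)$ or $1/2$ for each remaining branch. Hence
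$$\|\Pi_{P,n}A_t\|^2\le C_n\,\mathbb E|\varphi(A(t))|^2 .$$
Since $|\varphi(A(t))|\le\|A\|$, it suffices to show that $\mathbb E|\varphi(s(t))|$ and $\mathbb E|\varphi(u(t))|$ are null.

*Step 2: little entropy is produced.* Work with finitely many modes, using projections $E$ that commute with $P$. Let $\mathcal D$ be the relative entropy, with respect to $\varphi$, of the state evolved from $\varphi$ to time $T$. The evolution is unitary, so $\mathcal D$ is the change in the expectation of
$$-\log\varphi=-\log\varphi_{\rm root}+\sum_j\beta_j(b_j-\alpha_j)^\dagger(b_j-\alpha_j)+\text{const}.$$
The $\beta_j$ take two fixed values. The root term changes by at most $C$. The changes of the terms $b_j^\dagger b_j$ average to zero by (7). By (8), the linear terms change by at most $C\int_0^T|\langle\alpha,f_t\rangle|\,dt$. Thus, uniformly in the number of modes,
$$\mathbb E\,\mathcal D\le C+C\int_0^T\|Pf_t\|\,dt=o(T). \tag{12}$$

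Define a vector $z$ and a Hermitian matrix $\Xi$ on the modes $v\perp P\mathcal K$ by
$$\varphi(b_T(v))=\langle v,z\rangle,\qquad \varphi(b_T^\dagger(v)b_T(v))-\nu\|v\|^2=\langle v,\Xi v\rangle .$$
On these modes, $\varphi$ is a product of identical thermal states in every orthonormal basis. Relative entropy with respect to a product state is at least the sum of the relative entropies of the marginals.

A single mode with mean amplitude $z_j$ has relative entropy at least $|z_j|^2\log(p/q)$, as one sees by displacing it to mean zero. If its occupation is $\nu+x$, its relative entropy is at least the value $\chi(x)$ for the thermal state of that occupation, because thermal states maximize entropy. Choosing a basis adapted to $z$, and then one adapted to $\Xi$, gives
$$\|z\|^2\le C\mathcal D,\qquad \operatorname{Tr}\chi(\Xi)\le\mathcal D .$$
The function $\chi$ is convex and vanishes only at $0$. So $|x|\le\delta+C_\delta\chi(x)$ for every $\delta>0$.

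Put $v_t'=(1-P)v_t$. The operator (10) is at most $1/\eta$, and therefore
$$\int_0^T|\langle v_t',z\rangle|^2dt\le\frac{C\mathcal D}{\eta},\qquad \int_0^T|\langle v_t',\Xi v_t'\rangle|\,dt\le\frac{\delta T}{\eta^2}+\frac{C_\delta\mathcal D}\eta. \tag{13}$$
Take expectations, use (12), and remove the truncation. Since $\delta$ is arbitrary, both integrals in (13) have expectation $o(T)$ for fixed $\eta$.

*Step 3: back to the qubit.* For $v\perp P\mathcal K$, equation (8) gives $\langle v,z\rangle=-i\sqrt c\,\varphi(X_v)$. Next consider the Hermitian form
$$Q(Y,Y')=p\,\varphi(Y^\dagger Y')-q\,\varphi(Y'Y^\dagger).$$
In the state $\varphi$, the mode $v$ is thermal and independent of everything else. Hence $Q(Y,b(v))=0$ for all $Y$. By (8) and the commutation relation,
$$\langle v,\Xi v\rangle=c^{-1}Q(b_T(v),b_T(v))=Q(X_v,X_v).$$
On the other hand, $Q(s(t),s(t))=-\frac12\varphi(u(t))$.

Take $v=v_t'$. By (10), $\int_0^T\|Pv_t\|^2dt\le\eta^{-2}\operatorname{Tr}(PK)=o(T)$. So (9) and (11) give
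$$\frac1T\int_0^T\|(X_{v_t'}-s(t))^\dagger\Omega\|^2dt\le C\epsilon(\eta)^2+o(1).$$
By (7), the same bound holds without the adjoint. Now (13) and the Cauchy–Schwarz inequality show that the time average of $\mathbb E|\varphi(s(t))|+\mathbb E|\varphi(u(t))|$ has upper limit at most $C\epsilon(\eta)$. Let $\eta\to0$. ∎

The second lemma says that a two-level system cannot scatter linearly. For each $\zeta$, define a contraction $R_\zeta$ on $\mathcal K$ by
$$\langle w,R_\zeta v\rangle=\langle\xi(w),\xi_T(v)\rangle_\zeta ,$$
where the subscript denotes the inner product at fixed $\zeta$. Set
$$r(w)=\xi(w)-\xi_T(R_\zeta^\dagger w).$$
For each $\zeta$, this is the part of $\xi(w)$ orthogonal to the range of $\xi_T$. By (9) and Pythagoras' theorem,
$$c^2\|Kw\|^2=\|r(w)\|^2+\mathbb E_\zeta\|(R_\zeta^\dagger-1)w\|^2. \tag{14}$$

**Lemma 4.** *Let $P$ be a projection on $\mathcal K$, and let $\{w_j\}$ be an orthonormal basis of its range. If $\sum_j\|r(w_j)\|^2=o(T)$, then $\|Pf_t\|^2$ is null.*

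*Proof.* Fix $t\le T-1$. For an operator $X$ that lowers $N$ by one, put
$$y(X)=\big(u(t)X-\tfrac qpXu(t)\big)^\dagger\Omega .$$
The operator $u(t)$ conserves $N$ and has norm at most $2$, so $\|y(X)\|\le4\|X^\dagger\Omega\|$. By (7),
$$\langle y(X),Y\Omega\rangle_\zeta=\omega_\zeta\big(u(t)[X,Y]\big).$$
This vanishes when $[X,Y]$ is a scalar, because $\omega_\zeta(u(t))=0$. Hence, for each $\zeta$, the vector $y(b(v))$ is orthogonal to the range of $\xi$, and $y(b_T(v))$ is orthogonal to the range of $\xi_T$. By (8),
$$|\langle y(X_v),\xi(w)\rangle|=c^{-1/2}|\langle y(b_T(v)),r(w)\rangle|\le C\|v\|\,\|r(w)\| .$$
Since $us=2qs$ and $su=-2ps$, we have $y(s(t))=4q\sqrt p\,f_t$. Taking $v=v_t$ and using (11) and $q>0$, we obtain
$$|\langle f_t,\xi(w)\rangle|\le C\eta^{-1}\|r(w)\|+C\epsilon(\eta)\|w\|. \tag{15}$$

Since $\|\xi_T(w)\|=\|\xi(w)\|$, equation (9) gives $c^2\|Kw\|^2=-2\operatorname{Re}\langle icKw,\xi(w)\rangle$. Summing over the $w_j$ yields
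$$c\operatorname{Tr}(PK^2)\le2\int_0^T|\langle f_t,\xi(Pf_t)\rangle|\,dt .$$
Also $\int_0^T\|r(Pf_t)\|^2dt\le\|K\|\sum_j\|r(w_j)\|^2=o(T)$. Insert (15), let $T\to\infty$, and then let $\eta\to0$. This gives $\operatorname{Tr}(PK^2)=o(T)$.

Finally, (10) and (11) give
$$\int_0^T\|Pf_t\|^2dt\le2\eta^{-1}\operatorname{Tr}(PK^2)+2\epsilon(\eta)^2T+2 ,$$
and $\eta$ is arbitrary. ∎

*Proof of Theorem 1 for $0<c<1$.* Let $P_n$ be the restriction of $\mathbf 1_{S\le n}$ to $\mathcal K$. We prove by induction that $\|P_nf_t\|^2$ is null. This holds for $n=0$, since $P_0=0$.

Let $n\ge1$, and consider a tree of charge $+1$ and size at most $n$. By Lemma 2, only branches of charge $0,\pm1$ occur in $f_t$. There are two possibilities.

- All charged branches have size at most $n-1$. Then the tree lies in the range of $\Pi=\Pi_{P_{n-1},n}$.
- Some charged branch has size $n$. Then it is the only charged branch, it lies in $P_n\mathcal K$, and the root label is $I$.

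By (9), the component of $icKv$ with root label $I$ and a single charged branch is the $\mathcal K$-valued function $(R_\zeta-1)v$. Therefore
$$c^2\|P_nKv\|^2\le c^2\|\Pi Kv\|^2+\mathbb E_\zeta\|P_n(R_\zeta-1)v\|^2 .$$
Sum this over an orthonormal basis of $\mathcal K$, and sum (14) over an orthonormal basis $\{w_j\}$ of $P_n\mathcal K$. All the sums are finite because $\operatorname{Tr}K=T$. An operator and its adjoint have the same Hilbert–Schmidt norm, so comparing the two sums gives
$$\sum_j\|r(w_j)\|^2\le c^2\|\Pi K\|_{\rm HS}^2\le c^2\|K\|\int_0^T\|\Pi f_t\|^2dt .$$
The right side is $o(T)$ by the induction hypothesis and Lemma 3. Lemma 4 completes the induction.

For any centered $A$ we have $\|\mathbf 1_{S\le n}A_t\|\le\|\Pi_{P_n,n}A_t\|$. One more application of Lemma 3 proves the theorem. ∎

## V. Convergence to Consensus

### A. Loss of Memory of the Inputs

We first show that a large observable cannot distinguish the individual inputs from their mean.

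**Lemma 5.** *Let $\varrho$ be any random qubit state, with mean $\mu$. For every centered $A$, the function $\Delta(A_t)$ is null.*

*Proof.* *Pure $\mu$.* Here $\varrho=\mu$, so $\Delta(x)\le\|\mathbf 1_{S=0}x\|^2$. Trees of size zero lie in $\ker L$ and are orthogonal to $A$. Hence $\Delta(A_t)=0$.

*The case $c=0$.* On traceless matrices, the form $\mathbb E|\varrho(X)|^2$ is given by the second-moment matrix of the Bloch vector of $\varrho$. This matrix has trace at most one. It is therefore bounded by $\frac12(1+|e\rangle\langle e|)$ for some unit vector $e\in\mathbb R^3$.

The dynamics commutes with simultaneous rotations of the labels. So the resulting upper bound for $\sum_a\Delta(\sigma_{a,t})$ does not depend on $e$, and we may average it over the sphere. By Schur's test,
$$\Big\|\int|e\rangle\langle e|^{\otimes j}de\Big\|\le\int|e\cdot e'|^jde'=\frac1{j+1}.$$
Expanding the tensor power binomially, we obtain
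$$\sum_a\Delta(\sigma_{a,t})\le\sum_a\Big\langle\sigma_{a,t},\frac2{S+1}\sigma_{a,t}\Big\rangle ,$$
which is null by Theorem 1.

*The case $0<c<1$.* Write a centered matrix as $X=au+xs+x's^\dagger$. Put $X_1=\frac a2u+pxs+qx's^\dagger$ and $X_2=X-X_1$. Then
$$\mathbb E|\varrho(X)|^2\le2\mu(X_1^\dagger X_1)+2\mu(X_2X_2^\dagger)=|a|^2\mu(u^2)+2pq\,(|x|^2+|x'|^2).$$

Suppose first that $\mathbb E\varrho(u)^2<\mu(u^2)$. Since $2pq<\sqrt{pq}$, compactness gives a $\theta<1$ such that
$$\mathbb E|\varrho(X)|^2\le\theta\big[|a|^2\mu(u^2)+\sqrt{pq}\,(|x|^2+|x'|^2)\big].$$
The label $I$ has weight one and is orthogonal to the centered labels in the form that defines $\Delta$. Changing the squared norms of $s,s^\dagger$ from $q,p$ to $\sqrt{pq}$ multiplies the squared norm of a tree of charge $j$ by $(q/p)^{j/2}$. Hence $\Delta(A_t)\le\sqrt{p/q}\,\langle A_t,\theta^SA_t\rangle$, which is null by Theorem 1.

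Otherwise $\mathbb E\varrho(\sigma_3)^2=1$, so $\varrho$ is almost surely diagonal. Then $\Delta$ vanishes on every tree with a charged vertex, and $\Delta(A_t)\le\|\Pi_{0,0}A_t\|^2$. Apply Lemma 3 with $P=0$. ∎

### B. Arbitrary Initial States

To handle entangled inputs we use two copies of the initial state, symmetrized together:
$$\Theta(\rho)=\frac1{m!}\sum_\pi U_\pi\rho U_\pi^\dagger\otimes U_\pi\rho U_\pi^\dagger .$$
This is a permutation-invariant state of $m$ pairs of qubits. Call a sequence of initial states, with $m\to\infty$, *convergent* if every fixed-size marginal of $\Theta(\rho)$ converges. Every sequence has a convergent subsequence. For product states, convergence means that $\frac1m\sum_i\rho_i\otimes\rho_i$ converges.

**Lemma 6.** *Let $G$ be complete, let $\lambda=0$, and let $O$ be a fixed observable on the first $k$ qubits. Let $\Theta_m,\Theta_m'$ be permutation-invariant states of $m$ pairs of qubits whose fixed-size marginals have the same limits. Then, for every $t$,*
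$$\mathbb E\operatorname{Tr}\big[(\Theta_m-\Theta_m')\,O(t)\otimes O(t)\big]\to0 .$$

The proof is in Appendix B.

**Theorem 2.** *Let $G$ be the complete graph on $m$ nodes, and fix $k$.*

*(a) For every convergent sequence of initial states and any real numbers $\lambda=\lambda_m$,*
$$\lim_{T\to\infty}\ \limsup_{m\to\infty}\ \mathbb E\,\frac1T\int_0^Td_k(t)\,dt=0 .$$

*(b) For all $\varepsilon,T_0>0$ there are $T_1$ and $m_0$ with the following property. For every $m\ge m_0$, every $\lambda$ and every $m$-qubit state $\rho$, there is a $T\in[T_0,T_1]$, not depending on the $g_{ij}$, such that*
$$\mathbb E\,\frac1T\int_0^Td_k(t)\,dt\le\varepsilon .$$

*Proof.* (a) The limiting marginals of $\Theta(\rho)$ define an exchangeable state of infinitely many pairs. By the quantum de Finetti theorem [20], this state is $\int\tau^{\otimes\infty}dM(\tau)$ for a unique probability measure $M$ on two-qubit states.

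Transposing the second copy again gives an exchangeable state, since $\rho\otimes\rho^{\mathsf T}\ge0$. Its de Finetti measure has the same moments as the image of $M$ under partial transposition, so these two measures coincide. Thus $M$-almost every $\tau$ has a positive partial transpose. For two qubits this implies that $\tau$ is separable [21].

For such a $\tau$, with marginals $\mu,\mu'$, let $h(\tau,t)$ be the Hilbert–Schmidt norm of the $3\times3$ matrix with entries
$$B_\tau(\sigma_{a,t},\sigma_{b,t})-\mu(\sigma_a)\mu'(\sigma_b).$$
The function $h$ is bounded, and it is measurable by Lemma 1. It is invariant under independent rotations of the two qubits of $\tau$.

Since $L\Omega=0$, each entry equals $B_\tau$ evaluated on the evolved centered parts of $\sigma_a$ and $\sigma_b$. By (4) and Lemma 5, $h(\tau,\cdot)$ is null. By dominated convergence, $\int h(\tau,\cdot)\,dM(\tau)$ is null as well.

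Suppose first that $\lambda=0$. Let $O=\bigotimes_\ell A_\ell$ run over the $4^k$ products of Pauli matrices and identities. By Proposition 1, the average over $J$ of $\operatorname{Tr}(O\rho(t)_J)$ is $\operatorname{Tr}(O\rho_*)$. The law of $H$ is invariant under relabeling the nodes. Bounding the trace norm by the Hilbert–Schmidt norm therefore gives
$$\mathbb E\,d_k(t)^2\le\sum_O\Big(\mathbb E\operatorname{Tr}\big[\Theta(\rho)\,O(t)\otimes O(t)\big]-(\operatorname{Tr}O\rho_*)^2\Big).$$
By Lemmas 6 and 1, the first term tends to $\int\prod_\ell B_\tau(A_{\ell,t},A_{\ell,t})\,dM$. Two independently chosen tuples are disjoint with probability tending to one, so the second term tends to $\int\prod_\ell\mu(A_\ell)\mu'(A_\ell)\,dM$. All the factors have modulus at most one. Hence
$$\limsup_m\mathbb E\,d_k(t)^2\le k4^k\int h(\tau,t)\,dM(\tau). \tag{16}$$

Now let $\lambda$ be arbitrary. The operator $Z=\sum_{i<j}U_{ij}$ commutes with all permutations. At a fixed $t$, its effect is therefore to replace $\rho$ by $\tilde\rho=e^{-i\kappa Z}\rho e^{i\kappa Z}$, where $\kappa=\lambda t/\sqrt D$. The state $\tilde\rho$ has the same symmetrization as $\rho$.

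By Schur–Weyl duality, the average of $\rho$ over collective rotations is a linear combination of permutations, and so it commutes with $Z$. Thus $\rho$ and $\tilde\rho$ have the same rotational average. It follows that the de Finetti measure of any convergent subsequence of the $\tilde\rho$ agrees with $M$ after averaging over independent rotations of the two copies. Since $h$ is invariant under these rotations, (16) still holds. The reverse Fatou lemma in $t$ now proves (a).

(b) If the claim failed, there would be sizes $m_n\to\infty$, numbers $\lambda_n$ and states $\rho_n$ that violate the bound for every $T\in[T_0,n]$. A convergent subsequence would contradict (a). ∎

**Corollary 1.** *Choose a graph uniformly among all graphs on $m$ labeled nodes, independently of $\rho$, and let $H=\frac2{\sqrt{m-1}}\sum_{\rm edges}U_{ij}$. Then both conclusions of Theorem 2 hold. In particular, with $T$ as in (b), the time average of $d_k$ is at most $\sqrt\varepsilon$ for all but a fraction $\sqrt\varepsilon$ of the graphs.*

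*Proof.* Take uniform signs $g_{ij}=\pm1$ and $\lambda=1$, and apply Markov's inequality. ∎

### C. Regular Graphs

For independent inputs the network can be sparse.

**Theorem 3.** *Let $\lambda=0$ and $\rho=\varrho_1\otimes\dots\otimes\varrho_m$, where the $\varrho_i$ are i.i.d. with a fixed law of mean $\mu$. For every $k$,*
$$\lim_{T\to\infty}\ \limsup_{D\to\infty}\ \sup_{G,J}\ \mathbb E\,\frac1T\int_0^T\|\rho(t)_J-\mu^{\otimes k}\|_1\,dt=0 .$$
*The supremum is over all finite $D$-regular graphs $G$ and all $k$-tuples $J$ of distinct nodes. The expectation is over the couplings and the inputs.*

*Proof.* Let $O$ be a product of Pauli matrices and identities on $J$. The state $\mu^{\otimes m}$ commutes with $H$, so $\operatorname{Tr}(O\rho(t))$ has mean $\mu^{\otimes k}(O)$. Its second moment is the quantity in Lemma 1, with $\tau=\mathbb E[\varrho_1\otimes\varrho_1]$. Its variance thus has upper limit at most $k\,h(\tau,t)$, uniformly in $G$ and $J$. This function is null, as in the proof of Theorem 2. Sum over $O$ and integrate in $t$. ∎

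### D. An Example

The gossip example of [1] starts from $|1,0,1,0\rangle$. Take its $m$-qubit version $|1,0,1,0,\dots\rangle$, with $m$ even. This sequence is convergent, $d_1(0)=1$, and the $k$-qubit marginals of $\rho_*$ tend to $2^{-k}I$.

Under continuous swapping the global state stays pure, at a fixed distance from $\rho_*$. Nevertheless, Theorem 2(a) applies to every sufficiently long window $[0,T]$ once $m$ is large enough. With high probability, most groups of $k$ qubits are then almost maximally mixed at most instants of the window. Entanglement with the rest of the network supplies the randomness that gossip draws from its ancillas.

## VI. Conclusions and Research Directions

We have shown that a large qubit network with fixed random exchange couplings locally reproduces the outcome of quantum gossip, with no dissipation. The mechanism is the unbounded growth of local observables. That growth follows from a single feature of the model: each qubit is driven by a field built from copies of its own motion.

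Several questions remain open. The proof gives no rate, and it allows a set of exceptional times of vanishing density. It does not control times that grow with the network size, or initial states adapted to the couplings. It would also be interesting to treat subsystems of dimension larger than two. Finally, Theorem 3 reaches a prescribed accuracy by taking the degree large. Whether the disagreement vanishes at long times on infinite graphs of fixed degree is a question about many-body localization, and it seems to require new ideas.

## Appendix

### A. Proof of Lemma 1

Equip operators that depend on the couplings with the seminorm $\|Y\|^2=\mathbb E\,\mu^{\otimes m}(Y^\dagger Y)$. Since $\mu^{\otimes m}$ commutes with $H$, the map $L_D=[H,\cdot\,]$ generates a unitary group.

Let $x\in\mathcal H^{\otimes k}$ be a forest of $k$ trees, with $e$ edges and $n=e+k$ vertices. Define
$$I_Dx=D^{-e/2}\sum_\phi\ \prod_{\{v,v'\}\in x}g_{\phi(v)\phi(v')}\ \bigotimes_vX_v^{(\phi(v))},$$
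where $\phi$ runs over the injective homomorphisms into $G$ that send the roots to $J$. For $D\geq n$ there are between $(D-n)^e$ and $D^e$ of them. Monomials with different edge sets are orthogonal. Therefore
$$\langle I_Dx,I_Dy\rangle\to\langle x,y\rangle,\qquad \mathbb E\,\tau^{\otimes m}(I_Dx\otimes I_Dy)\to B_\tau^{\otimes k}(x,y). \tag{17}$$

We claim that
$$\|L_DI_Dx-I_DLx\|=O_x(D^{-1/2}), \tag{18}$$
where $L$ acts on a forest as the sum of its actions on the trees. Consider the position of an edge of $H$ relative to the embedded forest.

- If it has no endpoint in the forest, the commutator vanishes.
- The edges with exactly one endpoint in the forest give exactly $I_DL^+x$.
- An edge that joins two vertices of the forest without belonging to it contributes a new factor $D^{-1/2}g$.
- An edge of the forest turns its factor $g$ into $D^{-1/2}[(g^2-1)+1]$.

In the last two cases, the resulting product of centered independent factors determines $\phi$ up to $n^n$ choices, with one exception described below. Products on different edge sets are orthogonal, so these terms have norm $O(D^{-1/2})$.

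The exception is the term $1$ on an edge that ends at a non-root leaf. The position of that leaf is summed over $D-O(1)$ nodes with weight $1/D$. By the law of large numbers in the state $\mu^{\otimes m}$, we may apply $\mu$ to the leaf, with error $O(D^{-1/2})$. This gives $I_DL^-x$ and proves (18).

By (17) and (18), $L$ is symmetric. It is therefore well defined modulo vectors of norm zero, and $L^-$ is adjoint to $L^+$. Attaching a leaf to a root with $r$ branches has norm at most $C\sqrt{r+1}$. Induction using (3) then shows that $L^+$ has norm at most $C(2n-1)$ on trees with $n$ vertices. Hence $\|L^jx\|\le C_xC^jj!$, with $C$ independent of $x$. A symmetric operator with a dense set of analytic vectors is essentially self-adjoint, by Nelson's theorem [16].

For $|t|<1/C$, let $x^{(N)}(t)$ be the Taylor polynomial of $e^{itL}x$ of degree $N$. Duhamel's formula, (17) and (18) give
$$\limsup_{D\to\infty}\|e^{itL_D}I_Dx-I_Dx^{(N)}(t)\|\le\frac{|t|^{N+1}\|L^{N+1}x\|}{(N+1)!}.$$
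The right side tends to zero as $N\to\infty$. Iterating in time, we find that for every $t$ and all finite combinations $x,y$ of forests,
$$\|e^{itL_D}I_Dx-I_Dy\|\to\|e^{itL}x-y\| .$$

Since $\tau$ is separable, $|\mathbb E\,\tau^{\otimes m}(Y\otimes Y')|\le\|Y\|\,\|Y'\|$, with the norms taken for $\mu$ and $\mu'$. Approximate the two evolved observables by finite combinations of forests and apply (17). All the estimates are uniform in $G$ and $J$. ∎

### B. Proof of Lemma 6

We first show that, for every state $\varsigma$ of the network,
$$\mathbb E\operatorname{Tr}\big[\varsigma\,(L_D^nO)^\dagger L_D^nO\big]\le C^{n+1}(2n)!, \tag{19}$$
with $C$ independent of $m$ and $\varsigma$.

Expand the left side into words of $2n$ edges, each with weight $D^{-n}$ and with an operator factor of norm at most $4^n\|O\|^2$. A word contributes only if each of its edges occurs at least twice and each of its connected components meets the support of $O$. It then has $j\le n$ distinct edges.

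There are at most $2^{2j+k}D^j$ such edge sets, since each is the image of a plane forest with $k$ roots and $j$ edges. There are at most $4^n$ choices of multiplicities $r_1,\dots,r_j$, and $(2n)!/\prod_i r_i!$ words for each choice. Finally, $\mathbb E|g|^r\le C^rr!$. Multiplying these bounds and summing over $j$ proves (19).

Let $F_m(t)$ be the quantity in the lemma. The marginals of $\Theta_m$ and $\Theta_m'$ on either copy are permutation invariant, so they commute with $H$. By (19), Leibniz's rule and the Cauchy–Schwarz inequality, $|F_m^{(n)}(t)|\le C^{n+1}n!$ for all real $t$. Thus the $F_m$ extend to uniformly bounded analytic functions on a fixed strip around the real axis.

The same expansion writes $F_m^{(n)}(0)$ as a combination of expectations, in $\Theta_m-\Theta_m'$, of operators on at most $k+n$ pairs. The total weight is bounded uniformly in $m$. By permutation invariance and the hypothesis on the marginals, $F_m^{(n)}(0)\to0$ for every $n$. Vitali's theorem gives $F_m(t)\to0$ for every real $t$. ∎
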